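# What does rectification do to a retinal receptive field: an exact linear equivalent for one rectified layer under matched noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Analytical formulas for the receptive field of a retinal ganglion cell are usually obtained by ignoring rectification inside the bipolar–amacrine loop. We keep the rectification. We consider reciprocal networks in which one of the two layers is rectified and has a single time constant. The network receives a Gaussian background of arbitrary intensity and prescribed covariance, which in the simplest case is white current noise.

For every such network, whatever its wiring, size and coupling strength, we prove that the mean response of the rectified layer to a weak stimulus is exactly a positive superposition of the modes of the linear model. When each layer has one time constant, the whole network responds like an infinite linear network with the same time constants. Rectification then amounts to a change of wiring. On a uniform periodic lattice with rectified bipolar cells, the full-field receptive field is an average along one vertical line of the "RFs map" of Kartsaki et al.

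We also prove that a single strongly coupled pair of cells with a two-slope synapse has spectral peaks at harmonics of its main resonance. Finally, we show that the representation can fail if both layers are rectified or if the background is arbitrary.

## 1 Introduction

In the inner retina, bipolar cells (BCs) excite amacrine cells (ACs) and are inhibited by them in return. Retinal ganglion cells (RGCs) read out this loop. Their response is commonly summarised by a receptive field (RF), measured by correlation with a noisy stimulus (Chichilnisky, 2001). For a feedforward model, the method rests on a theorem of Bussgang (1952): a static nonlinearity applied to a Gaussian signal only rescales the measured kernel. That theorem does not apply inside a feedback loop, where the signal entering the nonlinearity is no longer Gaussian.

Kartsaki, Hilgen, Sernagor and Cessac (2024) computed the RF of a reciprocal BC–AC network, assuming that no cell reaches its rectification threshold. They organised its shapes in a plane, the RFs map, whose coordinates are the ratio $r$ of time constants and the ratio $s$ of synaptic weights. The resulting formula fits mouse recordings well. They left three issues open: rectification, heterogeneous cell types, and secondary spectral peaks, which appear in about 40% of their cells and which the fits miss. Cessac (2022) had asked how far the notion of RF is compatible with rectification at all. His analysis follows a trajectory through the linear domains of phase space. There are exponentially many of these, each with its own spectrum.

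Other approaches to nonlinear recurrent networks are approximate. One can expand around a mean field (Ocker et al., 2017). One can also take a large network with weak individual synapses, whose covariance and response approach those of a linear network (Clark, 2026; Wakhloo and Mizera, 2026). Neither regime describes a retinal cell with a few strong reciprocal partners that repeatedly cross threshold.

Here we obtain a result that is exact at finite size and at any coupling strength. It requires that only one layer be rectified, that this layer have one time constant, and that the background noise have the covariance specified in Section 2.1.3. Under these conditions **the linear formula for the RF remains true once the spectrum of the connectivity is replaced by a positive measure** (Theorem 1). The unrectified layer may contain any number of cell types. We then construct the equivalent linear network (Theorem 2), identify effects that rectification adds (Theorem 3), and show that the restrictions on the layers and on the background cannot simply be dropped (Theorem 4).

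The proof starts from known ideas. Reciprocal excitatory–inhibitory networks have a Hamiltonian structure (Seung et al., 1998) and can act as samplers (Aitchison and Lengyel, 2016). In our case the network is exactly a kinetic Langevin system, so its response is given by a correlation function (Kubo, 1966). The theory of hypocoercivity bounds the decay of such functions (Dolbeault et al., 2015; Cao et al., 2023; Fan et al., 2026). We need their shape. The step that is new, to our knowledge, is that the response is a Stieltjes function of $(\lambda+1/\tau_A)(\lambda+1/\tau_B)$, where $\lambda$ is the Laplace variable. It resembles the Stieltjes representation of the effective conductivity of a composite material (Golden and Papanicolaou, 1983).

## 2 Methods

### 2.1 The retina model

#### 2.1.1 Structure

There are $N_B$ BCs, $N_A$ ACs and a recorded RGC. The wiring is a nonnegative $N_B\times N_A$ matrix $\Gamma$ with no zero row or column. Synapses are reciprocal: the weights are $w^+\Gamma^{\top}$ from BCs to ACs and $-w^-\Gamma$ from ACs to BCs, with $w^\pm>0$. We set $w=\sqrt{w^+w^-}$.

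The leak rates are $a_i=1/\tau_{B_i}$ and $b_j=1/\tau_{A_j}$. We write
$$A=\operatorname{diag}(a_i),\quad B=\operatorname{diag}(b_j),\quad a=\min_i a_i,\quad b=\min_j b_j,$$
$$\gamma=a+b,\qquad z(\lambda)=(\lambda+a)(\lambda+b).$$
The time constants are *homogeneous* if $A=aI$ and $B=bI$. The coordinates of the RFs map are then $r=a/b$ and $s=w^-/w^+$.

#### 2.1.2 Voltage dynamics

Following Kartsaki et al. (2024), the voltages obey
$$
\begin{aligned}
\dot V_B&=-AV_B-w^-\Gamma\,\mathcal N_A(V_A)+F(t),\\
\dot V_A&=-BV_A+w^+\Gamma^{\top}\mathcal N_B(V_B)+\zeta,\\
\dot V_G&=-V_G/\tau_G+\mathbf w_B\cdot\mathcal N_B(V_B)-\mathbf w_A\cdot\mathcal N_A(V_A).
\end{aligned}\tag{1}
$$
Here $\zeta$ is a constant polarisation and $\mathbf w_B,\mathbf w_A$ are pooling weights.

One layer, with $n$ cells, is *rectified*. Its cells share one time constant. We denote its voltage by $u$ and its synaptic output by $\mathcal N(u)=(\mathcal N_i(u_i))_i$. Each $\mathcal N_i$ is nondecreasing, Lipschitz, and $C^1$ outside a finite set. The *standard rectifier* is $\max(u_i-\theta_i,0)$.

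The other layer, with $n'$ cells, is linear: its output is its voltage minus a constant. Its time constants are arbitrary. There are thus two cases.

| | Rectified layer | $G$ (size $n\times n'$) | $z_j(\lambda)=\lambda^2+\gamma_j\lambda+m_j$ |
|---|---|---|---|
| Case B | BCs | $w\Gamma$ | $(\lambda+a)(\lambda+b_j)$ |
| Case A | ACs | $w\Gamma^{\top}$ | $(\lambda+a_j)(\lambda+b)$ |

Case B contains the model with standard rectifiers in *both* layers, for the choice $\theta_A=0$, $\zeta\ge0$ made by Kartsaki et al. Indeed, the ACs then receive only nonnegative input and never fall below threshold.

#### 2.1.3 Visual input and background noise

The input is
$$F=F_0+\Xi(t)+\varepsilon\,(\partial_t+A)V^{\rm drive}(t).$$
The constant vector $F_0$ represents any static image. The probe $V^{\rm drive}$ is the stimulus filtered by any outer retinal kernel. It is locally bounded and vanishes for $t<0$.

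Let $\Theta>0$ be arbitrary, let $\sigma_j=\sqrt{2\Theta\gamma_j}$, and let $W_1,\dots,W_{n'}$ be independent Brownian motions. The *matched background* $\Xi$ is defined as follows.

- In Case A, $\Xi_j=\sqrt{w^-/w^+}\,\sigma_j\dot W_j$. With homogeneous time constants, all BCs receive independent white currents of equal intensity.
- In Case B, $\Xi=G\eta$, where $d\eta_j=-b_j\eta_j\,dt+\sigma_j\,dW_j$. This is a Gaussian drive with the spatial footprints and correlation times of the ACs.

At $\varepsilon=0$ the network has a unique stationary state (Section 5.1). All expectations refer to it. The background is not assumed weak.

### 2.2 The receptive field of a rectified network

Let $v$ be the voltage that the probe would produce in the rectified layer without feedback. Thus $v=V^{\rm drive}$ in Case B, and $v=w^+\Gamma^{\top}(\partial_t+b)^{-1}V^{\rm drive}$ in Case A. Let $D=\operatorname{diag}(\mathcal N_i'(u_i))$ be the matrix of instantaneous gains, and let $\bar D=\mathbb ED$. Section 5.1 shows that there is a kernel $M$ with
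$$\partial_\varepsilon\mathbb E\,\mathcal N(u_t)\big|_{\varepsilon=0}=\bar Dv(t)-\int_0^tM(t-t')v(t')\,dt'.\tag{2}$$
We call $T(\lambda)=\bar D-\hat M(\lambda)$ the *transfer matrix*. A hat denotes the Laplace transform.

The rest of the network is linear, so $T$ determines the mean response $\delta V_G$ of the RGC, and hence its RF:
$$
\Big(\lambda+\frac1{\tau_G}\Big)\widehat{\delta V}_G=
\begin{cases}
\big[\mathbf w_B-w^+\Gamma(\lambda+B)^{-1}\mathbf w_A\big]\cdot T\hat v,&\text{Case B},\\[2pt]
\mathbf w_B\cdot\hat V^{\rm drive}-\big[\mathbf w_A+w^-\Gamma^{\top}(\lambda+A)^{-1}\mathbf w_B\big]\cdot T\hat v,&\text{Case A}.
\end{cases}\tag{3}
$$
A deterministic shift of $W$ is a particular probe. By the Cameron–Martin formula, reverse correlation with the background itself is therefore governed by the same $T$, at any intensity $\Theta$.

### 2.3 The linear reference

Without rectification and with homogeneous time constants,
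$$T(\lambda)=z\,(z+GG^{\top})^{-1}=\sum_k\frac{z(\lambda)}{z(\lambda)+\mu_k}\,e_ke_k^{\top},\tag{4}$$
where $\mu_k$ and $e_k$ are the eigenvalues and orthonormal eigenvectors of $GG^\top$. For symmetric $\Gamma$ with eigenvalues $\kappa_k$, we have $\mu_k=w^+w^-\kappa_k^2$. Equations (3) and (4) are then the RF formula of Kartsaki et al.

Put $\delta=|a-b|/2$. The inverse Laplace transform of $1/(z+\mu)$ is
$$h_\mu(t)=e^{-\gamma t/2}\,\frac{\sin\big(t\sqrt{\mu-\delta^2}\big)}{\sqrt{\mu-\delta^2}},\qquad |h_\mu(t)|\le h_0(t)\le t\,e^{-\min(a,b)t}\quad(\mu\ge0).\tag{5}$$
A mode oscillates when $\mu>\delta^2$. The curves $\mu_k=\delta^2$ form the "skeleton" of the RFs map.

## 3 Results

Except in Section 3.4, we assume Case A or Case B with the matched background. The proofs are in the supplementary section.

### 3.1 Rectification acts as a change of wiring

#### 3.1.1 Mathematical form of the RF

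**Theorem 1.** *For every $\Gamma$, $w^\pm$, $\mathcal N$, $F_0$, $\zeta$ and $\Theta$ as above, there is a unique measure $\nu$ on $[0,\infty)$, with values in the real symmetric positive semidefinite $n\times n$ matrices, such that*
$$\boxed{\;T(\lambda)=\int_{[0,\infty)}\frac{z(\lambda)}{z(\lambda)+\mu}\,d\nu(\mu)\;}\qquad \operatorname{Re}\lambda>-\min(a,b).\tag{6}$$
*Its mass and first moment are*
$$\int d\nu=\bar D,\qquad \int\mu\,d\nu=\mathbb E\big[DGG^{\top}D\big],\tag{7}$$
*and $M(t)=\int\mu\,h_\mu(t)\,d\nu(\mu)$. The same measure gives the noise correlations:*
$$\int_{\mathbb R}e^{-i\omega t}\operatorname{Cov}\big(\mathcal N(u_t),\mathcal N(u_0)\big)\,dt=2\Theta\gamma\int\frac{\mu\,d\nu(\mu)}{|z(i\omega)+\mu|^2}.\tag{8}$$

Equation (6) is (4) with another spectral measure. Thresholds, noise intensity, static image and polarisation act only through $\nu$. The content of the theorem is that $\nu$ is positive and is carried by $\mu\ge0$, as for a linear reciprocal network.

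**Constraints on the RF.** Three properties follow at once.

1. *Reciprocity.* The matrix $T$ is symmetric.
2. *Phase lead.* For $\omega>0$ and $e\in\mathbb R^n$, the number $e\cdot T(i\omega)e$ lies in the sector
$$0\le\arg\le\arctan(\omega/a)+\arctan(\omega/b),$$
because this sector is convex and contains every $z/(z+\mu)$.
3. *A common envelope.* If $v$ is $C^2$ on $[0,\infty)$ with $v(0)=\dot v(0)=0$, then by (5) the norm of the response (2) is at most $\|\bar D\|\;h_0*|\ddot v+\gamma\dot v+abv|$. For the standard rectifier $\|\bar D\|\le1$, so, for a given $v$, this bound is independent of the coupling and of the network size.

#### 3.1.2 The equivalent linear network

**Theorem 2.** *Suppose also that the time constants are homogeneous. There are a real Hilbert space $\mathcal H$, a self-adjoint operator $\Gamma_{\rm eff}$ on $\mathcal H$, and linear maps $C_B:\mathbb R^{N_B}\to\mathcal H$ and $C_A:\mathbb R^{N_A}\to\mathcal H$ with the following properties.*

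*(i) $C^*C=\bar D$ for the map of the rectified layer, and $C^*C=I$ for that of the linear layer.*

*(ii) For any probe, let $(X_B,X_A)$ solve, from rest, the linear network*
$$
\begin{aligned}
\dot X_B&=-aX_B-w^-\Gamma_{\rm eff}X_A+(\partial_t+a)\,C_BV^{\rm drive},\\
\dot X_A&=-bX_A+w^+\Gamma_{\rm eff}X_B.
\end{aligned}\tag{9}
$$
*Then the mean first-order responses of the BC and AC outputs in (1) are exactly $C_B^*X_B$ and $C_A^*X_A$.*

An RGC that pools (9) with weights $C_B\mathbf w_B$ and $C_A\mathbf w_A$ therefore has the same spatio-temporal RF as the RGC of the rectified network. One linear network serves for all probes and all RGCs. Its wiring is an effective one and depends on the background.

### 3.2 A rectified cell occupies a vertical line of the RFs map

Consider Case B with the standard rectifier and homogeneous time constants. Place one BC and one AC at each site of a periodic lattice. Let $\Gamma$ be translation invariant, and let the thresholds, $F_0$ and $\zeta$ be uniform. Write $\bar d$ for the fraction of time that a BC spends above threshold.

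Let $\mathcal K(t)$ be the mean first-order response of the RGC to a full-field flash. Let $\mathcal K^{\rm lin}(t;r,s')$ be its response in the unrectified model in which $w^-$ is replaced by $s'w^+$ and nothing else is changed.

**Corollary.** *There is a probability measure $\pi$ on $[0,\infty)$, independent of the outer retinal kernel and of the pooling weights, such that*
$$\mathcal K(t)=\bar d\int\mathcal K^{\rm lin}(t;r,s')\,d\pi(s'),\qquad \bar d\,s\le\int s'\,d\pi(s')\le s.\tag{10}$$

The two coordinates of the map thus behave differently. Rectification leaves $r$ unchanged and replaces $s$ by a probability distribution. The usual approximation, in which each rectifier is replaced by its mean gain, would put all of $\pi$ at $\bar d\,s$.

### 3.3 Rectification creates new modes and new peaks

**Theorem 3.** *Suppose that the time constants are homogeneous.*

*(i) For the standard rectifier, $\int\mu^2\,d\nu_{ii}=\infty$ for every cell $i$. Hence $\nu$ contains oscillating modes of arbitrarily high frequency, however weak the coupling, and $\mathcal H$ cannot be finite dimensional.*

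*(ii) Take one BC and one AC, with $\Gamma=1$ and zero thresholds and constant inputs. Let $\mathcal N(u)=u$ for $u\ge0$ and $\mathcal N(u)=\vartheta^2u$ for $u<0$, where $0<\vartheta<1$. Put $\Omega=2\vartheta/(1+\vartheta)$. Let $k\ge1$ be an integer with $k\Omega\notin\{3,5,7,\dots\}$, which always holds for $k=1,2,3$. As $w\to\infty$ with $a,b$ fixed, the function $\omega\mapsto|T(iw\omega)|$ has a local maximum whose position tends to $k\Omega$ and whose height tends to infinity. Its minimum over any fixed compact interval of positive length stays bounded.*

For a linear pair, $|T(i\omega)|^2$ is a ratio of two quadratics in $\omega^2$, so it has at most one peak at positive frequency. By (ii), a rectified pair can have arbitrarily many. They persist after multiplication by any fixed nonzero rational filter, such as those in (3).

### 3.4 The two main restrictions cannot be dropped

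For a single pair with $\Gamma=1$, let $R(t)$ be the mean first-order response of the AC output to a current impulse in the BC. In both Case A and Case B, Theorem 1 gives $R=w^+\int h_\mu\,d\nu$.

**Theorem 4.**

*(i) Take a single pair with standard rectifiers in both cells, $\theta_B=0<\theta_A$ and $\zeta=0$. With either background of Section 2.1.3, and in any stationary state, $R$ is not of the form $\int h_\mu\,d\nu'$ for any finite positive measure $\nu'$ on $[0,\infty)$.*

*(ii) In Case B with two BCs and one AC, there are a bounded stationary background and a stationary solution for which $M$ is not symmetric, so that (6) fails.*

## 4 Discussion

Under matched noise, the mean response and the pairwise correlations of one rectified layer have exactly the form predicted by linear theory, even when its cells spend much of their time below threshold. This gives a possible reason why a linear formula can fit a strongly rectified circuit.

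**What a linear fit measures.** A good linear fit is not evidence that the synapses operate linearly. In the setting of (10), a fitted value of $s$ summarises the distribution $\pi$, which depends on the background as well as on the anatomy. Once the other parameters are fixed, fitting $\bar d\,\pi$ is a nonnegative least-squares problem. We do not obtain $\nu$ in closed form. Its mass and first moment are static averages, and its restriction to $(0,\infty)$ is determined by the noise spectrum (8).

**Polyphasic cells.** On a uniform periodic lattice, a full-field flash excites one mode of the linear model. With rectification it excites a distribution of modes. Theorem 3(ii) gives a mechanism for secondary peaks, and predicts that they lie near multiples of the main frequency. It concerns a single pair at strong coupling, and we have not tested it on recordings.

**Heterogeneity.** In Case B, every AC may have its own time constant. Formula (6) displays only the slowest one, and the others are absorbed in $\nu$. They remain explicit in the direct pathway from ACs to the RGC in (3), and in the definition of the matched background.

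**Scope.** The outer retinal kernel is arbitrary for the probe, but the covariance of the background is prescribed. A high-contrast checkerboard seen through a general kernel is not covered. Neither are nonreciprocal wiring, synapses between ACs, or the spiking nonlinearity of the RGC. It remains open how large the departure from (6) can be in those situations.

## Supplementary

## 5 Derivation of the results

### 5.1 Reduction to a Langevin equation

Let $\theta$ be the offset of the linear layer. Define $q\in\mathbb R^{n'}$ by
$$
\begin{aligned}
(\partial_t+a)q&=\eta-\sqrt{w^-/w^+}\,(V_A-\theta)&&\text{in Case B},\\
(\partial_t+b)q&=\sqrt{w^+/w^-}\,(V_B-\theta-\varepsilon V^{\rm drive})&&\text{in Case A},
\end{aligned}
$$
taking the stationary solution for $t<0$. Substitution in (1) gives, in both cases,
$$u=u^0+Gq+\varepsilon v,\qquad \ddot q_j+\gamma_j\dot q_j+m_jq_j+\big(G^{\top}\mathcal N(u)\big)_j=\beta_j+\sigma_j\dot W_j,\tag{11}$$
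with constant vectors $u^0$ and $\beta$.

Rescale $q$ by $\sqrt\Theta$ and replace $\mathcal N$ by $\Theta^{-1/2}\mathcal N(u^0+\sqrt\Theta\,\cdot)$. This preserves $D$ and $T$, and divides covariances by $\Theta$. We may therefore assume $\Theta=1$ and $u^0=0$.

Let $\Phi_i'=\mathcal N_i$, let $p=\dot q$, and set
$$U(q)=\tfrac12\sum_jm_jq_j^2-\beta\cdot q+\sum_i\Phi_i\big((Gq)_i\big).$$
Then $\nabla U$ is Lipschitz and $\nabla^2U=\operatorname{diag}(m_j)+G^{\top}DG$ almost everywhere. At $\varepsilon=0$, equation (11) has generator
$$L=p\cdot\nabla_q-\nabla U\cdot\nabla_p+\sum_j\gamma_j\big(\partial_{p_j}^2-p_j\partial_{p_j}\big).$$
It preserves the probability density proportional to $e^{-U(q)-|p|^2/2}$. By Girsanov's theorem, its transition laws are equivalent to those of the equation with $\mathcal N=0$, and hence to Lebesgue measure. The stationary law is therefore unique.

**The response kernel.** Since $G$ has no zero row, each $u_i$ has a density. Almost surely, $u_t$ thus avoids the kinks of $\mathcal N$ for almost every $t$. The difference quotients of $q$ in $\varepsilon$ solve linear equations whose coefficients are bounded and converge for almost every $t$. By Gronwall's lemma they converge, with deterministic bounds, to the solution of
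$$\ddot\xi+\operatorname{diag}(\gamma_j)\dot\xi+\nabla^2U(q_t)\,\xi=-G^{\top}D_tv(t).$$
Let $J_t$ be the matrix solution of the homogeneous equation with $J_0=0$ and $\dot J_0=I$. Variation of constants and stationarity give (2), with
$$M(t)=\mathbb E\big[D_tGJ_tG^{\top}D_0\big].\tag{12}$$
The same argument shows that $J_t=\partial q_t/\partial p_0$ almost surely.

### 5.2 The generator

We work in $L^2$ of the stationary law, with the inner product linear in its second argument. The invariant subspace of centred functions is $L^2_0$.

**Cores.** The space $C_c^\infty$ is a core for $L$. To see this, mollify $U$ into $U_k$, so that $\nabla U_k\to\nabla U$ uniformly and the drifts have a common Lipschitz constant $\ell$. For $g\in C_c^\infty$ and $\lambda>2\ell$, let $f_k=(\lambda-L_k)^{-1}g$, where $L_k$ is the generator associated with $U_k$. Differentiating the flow shows that $f_k\in C_b^2$ and $\|\nabla f_k\|_\infty\le\|\nabla g\|_\infty/(\lambda-\ell)$. Hence
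$$(\lambda-L)f_k=g+(\nabla U-\nabla U_k)\cdot\nabla_pf_k\longrightarrow g.$$
So $C_b^2$ is a core, and cutoff and mollification give the claim. The same proof applies to $\Delta_U=\Delta_q-\nabla U\cdot\nabla_q$ on functions of $q$. This operator is symmetric on its core, hence self-adjoint.

**Symmetry and dissipation.** Let $\Pi f(q,p)=f(q,-p)$ and $f_-=(f-\Pi f)/2$. Decompose
$$f=f_0(q)+\sum_jp_jf_{1j}(q)+f_2,$$
where $f_2$ contains the Hermite degrees at least $2$ in $p$. For $f,\tilde f$ in the domain of $L$,
$$\langle\Pi f,L\tilde f\rangle=\langle Lf,\Pi\tilde f\rangle,\tag{13}$$
$$-\operatorname{Re}\langle f,Lf\rangle\ \ge\ \sum_j\gamma_j\|f_{1j}\|^2+2\gamma\|f_2\|^2\ \ge\ \gamma\|f_-\|^2.\tag{14}$$
On the core, (13) is an integration by parts. Inequality (14) follows there from $-\operatorname{Re}\langle f,Lf\rangle=\sum_j\gamma_j\|\partial_{p_j}f\|^2$ and $\gamma_j\ge\gamma$. Both extend by closure.

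**Response and correlation.** Call *observable* the centred version of $e\cdot\mathcal N(Gq)$ or of $e\cdot q$, with $e$ real. An observable $\varphi$ is Lipschitz and lies in the domain of $L$. The function $L\varphi=p\cdot\nabla\varphi$ is odd in $p$. For two observables, Gaussian integration by parts in $p_0$, followed by (13), gives
$$\mathbb E\big[\nabla\varphi(q_t)\cdot J_t\nabla\tilde\varphi(q_0)\big]=\langle L\tilde\varphi,e^{tL}\varphi\rangle=-\frac d{dt}\langle\tilde\varphi,e^{tL}\varphi\rangle.\tag{15}$$
This is the fluctuation–dissipation relation. By (13), $\Pi e^{tL}$ is symmetric, so (15) is symmetric in $\varphi$ and $\tilde\varphi$. Thus $M(t)$ is symmetric. It is also bounded and continuous.

For $\tilde\varphi=\varphi$, the Laplace transform of (15) is
$$Y_\varphi(\lambda)=\|\varphi\|^2-\lambda\langle\varphi,(\lambda-L)^{-1}\varphi\rangle=\lambda^{-1}\langle L\varphi,(\lambda-L)^{-1}L\varphi\rangle.\tag{16}$$
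The second form uses $\langle L\varphi,\varphi\rangle=0$. It shows that
$$\lambda^2Y_\varphi(\lambda)\longrightarrow\|L\varphi\|^2=\mathbb E|\nabla\varphi|^2\qquad(\lambda\to+\infty).\tag{17}$$
Write $\varphi_e$ for the centred version of $e\cdot\mathcal N(Gq)$. Then $\nabla\varphi_e=G^{\top}De$, and (12) gives $Y_{\varphi_e}=e\cdot\hat Me$.

### 5.3 Analytic continuation

Let
$$\mathcal O=\{\operatorname{Re}\lambda>-\gamma/2\}\setminus(-\gamma/2,-\min(a,b)].$$
Since $z=(\lambda+\gamma/2)^2-\delta^2$, the map $z$ sends $\mathcal O$ conformally onto $\mathbb C\setminus(-\infty,0]$. It preserves the sign of the imaginary part.

**Lemma 1.** *The operator $\lambda-L$ is invertible on $L^2_0$ for every $\lambda\in\mathcal O$.*

This lemma combines existing tools. The symmetry (13) was used by Hérau et al. (2011), and Sun (2026) obtained resolvent bounds off the real axis by comparing even and odd parts. On the real axis we use the test function and the Bochner identity familiar from hypocoercivity (Dolbeault et al., 2015; Bernard et al., 2022; Fan et al., 2026).

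*Proof.* The set $\mathcal O$ is connected and meets the resolvent set, and boundary points of the spectrum are approximate eigenvalues. It therefore suffices to show that $\lambda-L$ is bounded below at each $\lambda\in\mathcal O$. Let $f\in L_0^2$ be in the domain and put $g=(\lambda-L)f$.

*Nonreal points.* For $\lambda=\alpha+i\omega$, equations (14) and (13) give
$$\operatorname{Re}\langle f,g\rangle\ge\alpha\|f\|^2+\gamma\|f_-\|^2,\qquad \operatorname{Im}\langle\Pi f,g\rangle=\omega\big(\|f\|^2-2\|f_-\|^2\big).\tag{18}$$
If $\omega\ne0$, eliminating $\|f_-\|$ yields
$$(\alpha+\gamma/2)\|f\|\le\Big(1+\frac{\gamma}{2|\omega|}\Big)\|g\|.$$

*Real points.* Positive $\lambda$ are in the resolvent set. Let $\lambda=-\rho$ with $0\le\rho<\min(a,b)$. We may take $f$ real. By (14),
$$\mathcal E:=\sum_j(\gamma_j-\rho)\|f_{1j}\|^2+(2\gamma-\rho)\|f_2\|^2\ \le\ \langle f,g\rangle+\rho\|f_0\|^2.\tag{19}$$
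For real $\chi\in C_c^\infty(\mathbb R^{n'})$, set
$$\psi_0=-\Delta_U\chi,\qquad\psi_1=p\cdot\nabla\chi,\qquad\psi_2=p\cdot(\nabla^2\chi)p-\Delta\chi.$$
The function $\psi_2$ has Hermite degree $2$, and $\|\psi_2\|^2=2\|\nabla^2\chi\|^2$ in the Hilbert–Schmidt norm. We have $L\psi_1=\psi_2-\psi_0-\sum_j\gamma_jp_j\partial_j\chi$. Hence (13) gives
$$\langle\psi_0,f_0\rangle+\langle\psi_1,g\rangle=\sum_j(\gamma_j-\rho)\langle\partial_j\chi,f_{1j}\rangle+\langle\psi_2,f_2\rangle.$$
By the Cauchy–Schwarz inequality,
$$\big|\langle\psi_0,f_0\rangle+\langle\psi_1,g\rangle\big|^2\le\mathcal E\,\mathcal B,\qquad \mathcal B:=\sum_j(\gamma_j-\rho)\|\partial_j\chi\|^2+\frac{2\|\nabla^2\chi\|^2}{2\gamma-\rho}.\tag{20}$$
Two integrations by parts give Bochner's identity
$$\|\psi_0\|^2=\|\nabla^2\chi\|^2+\sum_jm_j\|\partial_j\chi\|^2+\mathcal Q,\qquad\mathcal Q:=\|D^{1/2}G\nabla\chi\|^2.$$
Now $m_j-\rho(\gamma_j-\rho)=z_j(-\rho)>0$ and $2\rho/(2\gamma-\rho)<1$. So there is $c>0$, independent of $\chi$, such that
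$$\|\psi_0\|^2\ge(\rho+c)\,\mathcal B+\mathcal Q.\tag{21}$$

Bochner's identity shows that $\Delta_U$ is invertible on centred functions of $q$. It also shows that $\nabla\chi$ and $\nabla^2\chi$ depend continuously on $\psi_0$. Since $C_c^\infty$ is a core, (20) and (21) hold for every real centred $\psi_0\in L^2$ depending only on $q$.

Suppose that $\|f\|=1$ and $g\to0$ along a sequence, and choose $\psi_0=f_0$. Then (19)–(21) give
$$\|f_0\|^2\le\sqrt{\frac\rho{\rho+c}}\;\|f_0\|^2+o(1).$$
Thus $f_0\to0$. Then $\mathcal E\to0$ by (19), so $f\to0$, a contradiction. ∎

### 5.4 Proof of Theorem 1

By Lemma 1, the first formula in (16) defines $Y_\varphi$ on all of $\mathcal O$. The next two lemmas give the two positivity properties of $\nu$.

**Lemma 2.** *For every observable $\varphi$ there is a unique positive measure $\varsigma_\varphi$ on $[0,\infty)$ such that*
$$Y_\varphi(\lambda)=\int\frac{d\varsigma_\varphi(\mu)}{z(\lambda)+\mu},\qquad\lambda\in\mathcal O.$$
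*Its mass is $\mathbb E|\nabla\varphi|^2$.*

*Proof.* Let $\lambda=\alpha+i\omega\in\mathcal O$ with $\omega>0$. Put $f=(\lambda-L)^{-1}\varphi$ and $Z=\langle\varphi,f\rangle$. Because $\Pi\varphi=\varphi$, both inner products in (18) equal $\bar Z$. Therefore
$$
\begin{aligned}
-\operatorname{Im}Y_\varphi(\lambda)&=\omega\operatorname{Re}Z+\alpha\operatorname{Im}Z\\
&\ge\omega\big(\alpha\|f\|^2+\gamma\|f_-\|^2\big)-\alpha\omega\big(\|f\|^2-2\|f_-\|^2\big)\\
&=\omega(2\alpha+\gamma)\|f_-\|^2=\|f_-\|^2\operatorname{Im}z(\lambda).
\end{aligned}
$$
As a function of $z$, $Y_\varphi$ is thus holomorphic on $\mathbb C\setminus(-\infty,0]$, with nonpositive imaginary part in the upper half-plane. It is real on $(0,\infty)$, hence nonincreasing there. By (17) it tends to $0$ at $+\infty$, so it is nonnegative on $(0,\infty)$.

We use the classical characterisation of Stieltjes functions (Schilling et al., 2012, Chapter 7). A function that is holomorphic on $\mathbb C\setminus(-\infty,0]$, nonnegative on $(0,\infty)$, and has nonpositive imaginary part in the upper half-plane equals $C+\int_{[0,\infty)}(z+\mu)^{-1}d\varsigma(\mu)$, for a unique $C\ge0$ and a unique positive measure $\varsigma$. Here (17) gives $C=0$ and the value of the mass. ∎

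**Lemma 3.** *For every $e\in\mathbb R^n$, we have $\int\mu^{-1}d\varsigma_{\varphi_e}(\mu)\le e\cdot\bar De$.*

*Proof.* By monotone convergence it suffices to show that $Y:=Y_{\varphi_e}(-\rho)\le e\cdot\bar De$ for $0\le\rho<\min(a,b)$. At $\rho=0$ this follows from the variance inequality of Brascamp and Lieb (1976). We need it on the whole interval.

Let $f=(-\rho-L)^{-1}\varphi_e$. In (19)–(21), take $g=\varphi_e$ and
$$\psi_0=\varphi_e+\rho f_0.$$
Then $Y=\langle\psi_0,\varphi_e\rangle$ and $\langle\psi_1,g\rangle=0$. Inequality (19) reads $\mathcal E\le\langle\psi_0,f_0\rangle$, so (20) gives $\langle\psi_0,f_0\rangle\le\mathcal B$. By (21),
$$Y=\|\psi_0\|^2-\rho\langle\psi_0,f_0\rangle\ge\|\psi_0\|^2-\rho\mathcal B\ge\mathcal Q.$$
On the other hand, integration by parts and the Cauchy–Schwarz inequality give
$$Y=\langle\nabla\chi,G^{\top}De\rangle\le\mathcal Q^{1/2}(e\cdot\bar De)^{1/2}\le Y^{1/2}(e\cdot\bar De)^{1/2}.$$
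Hence $Y\le e\cdot\bar De$. ∎

**Construction of $\nu$.** The function $Y_{\varphi_e}$ is a quadratic form in $e$. By uniqueness of Stieltjes transforms, $\varsigma_{\varphi_e}=e\cdot\varsigma e$ for a symmetric positive semidefinite matrix measure $\varsigma$. Its mass is $\mathbb E[DGG^{\top}D]$, and by Lemma 3 it has no atom at $0$. Set
$$d\nu=\mu^{-1}d\varsigma\ \text{ on }(0,\infty),\qquad\nu(\{0\})=\bar D-\int\mu^{-1}d\varsigma.$$
Lemma 3 says that the last matrix is positive semidefinite. Both identities in (7) hold by construction, and
$$T=\bar D-\int\frac{\mu\,d\nu}{z+\mu}=\int\frac z{z+\mu}\,d\nu.$$
Inverting the Laplace transform gives $M=\int\mu h_\mu\,d\nu$. By (5), the transform of $M$ converges for $\operatorname{Re}\lambda>-\min(a,b)$. The measure $\nu$ is unique because $T/z$ is its Stieltjes transform.

Finally, (15) and $Y_\varphi(0)=\|\varphi\|^2$ show that the covariance at lag $t$ is $\Theta\int_{|t|}^\infty M$, where we have restored $\Theta$. Its Fourier transform is $2\Theta\operatorname{Im}T(i\omega)/\omega$. Since $\operatorname{Im}z(i\omega)=\gamma\omega$, this is (8). ∎

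### 5.5 Proofs of Theorem 2 and of the Corollary

**Theorem 2.** The time constants are homogeneous, so $z_j=z$. Add a deterministic force $\varepsilon k(t)$ to the right-hand side of (11), with no probe. The mean response of $q$ has transform $\widehat{\mathbb EJ}\,\hat k$.

We compute it in a second way. Subtracting $\varepsilon z(\partial_t)^{-1}k$ from $q$ turns the force into the probe $\hat v=G\hat k/z$. Averaging (11) then gives
$$\widehat{\mathbb EJ}=\frac Iz-\frac{G^{\top}TG}{z^2}=\frac1z\Big(I-\int\frac{G^{\top}d\nu\,G}{z+\mu}\Big).$$
This holds for large $\lambda$, and on $\mathcal O$ by continuation. By (15) and Lemma 2, applied to the observables $e\cdot q$, the left side is positive semidefinite for every $z>0$. Letting $z\downarrow0$, we obtain
$$G^{\top}\nu(\{0\})G=0,\qquad S:=I-\int_{(0,\infty)}\mu^{-1}G^{\top}d\nu\,G\ \ge0.$$

Let $L^2(\nu)$ be the Hilbert space of $\mathbb R^n$-valued functions with squared norm $\int f\cdot d\nu\,f$. Put $\mathcal H=L^2(\nu)\oplus\mathbb R^{n'}$. Let $w\Gamma_{\rm eff}$ be multiplication by $\sqrt\mu$ on the first summand and zero on the second. Define
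$$C_{\rm rect}\,e=(e,\,0),\qquad C_{\rm lin}\,e=\big(\mathbf 1_{\mu>0}\,\mu^{-1/2}Ge,\ S^{1/2}e\big).$$
These maps satisfy (i). They also satisfy
$$w\Gamma_{\rm eff}C_{\rm lin}=C_{\rm rect}G,\qquad C_{\rm rect}^*\,z(z+w^2\Gamma_{\rm eff}^2)^{-1}C_{\rm rect}=T.$$
The solution of (9) is
$$\hat X_B=z(z+w^2\Gamma_{\rm eff}^2)^{-1}C_B\hat V^{\rm drive},\qquad\hat X_A=w^+\Gamma_{\rm eff}\hat X_B/(\lambda+b).$$

In Case B, take $C_B=C_{\rm rect}$ and $C_A=C_{\rm lin}$. Then $C_B^*\hat X_B=T\hat v$ and $C_A^*\hat X_A=w^+\Gamma^{\top}T\hat v/(\lambda+b)$.

In Case A, take $C_A=C_{\rm rect}$ and $C_B=C_{\rm lin}$. Then $C_A^*\hat X_A=T\hat v$. Applying $C_B^*$ to the first line of (9) gives $C_B^*\hat X_B=\hat V^{\rm drive}-w^-\Gamma T\hat v/(\lambda+a)$.

In both cases these are the mean responses obtained from (1) and (2). ∎

**The Corollary.** Let $\kappa$ be the common row and column sum of $\Gamma$. The matrix $T$ commutes with lattice translations, and by uniqueness so does $\nu$. Hence $\nu(\cdot)\mathbf 1=\bar d\,\tilde\pi(\cdot)\mathbf 1$ for a probability measure $\tilde\pi$.

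In the linear model with parameter $s'$, the uniform mode has $\mu=s'(w^+\kappa)^2$. The bracket in (3) does not involve $w^-$. Taking for $\pi$ the image of $\tilde\pi$ under $\mu\mapsto\mu/(w^+\kappa)^2$ proves the identity in (10).

Let $Z=\kappa^{-1}(\Gamma^{\top}D\mathbf 1)_j$ for any fixed AC $j$. By (7), $\int s'd\pi=s\,\mathbb EZ^2/\bar d$. Since $0\le Z\le1$ and $\mathbb EZ=\bar d$, we have $\bar d^{\,2}\le\mathbb EZ^2\le\bar d$. ∎

### 5.6 Proof of Theorem 3

**Part (i).** Let $\phi(t)$ be the probability that cell $i$ is on different sides of its threshold at times $0$ and $t$. By stationarity $\phi$ is subadditive, and it tends to $0$ with $t$. Also $\phi(1)>0$, because the transition laws are equivalent to Lebesgue measure. Hence $\phi(t)\ge ct$ for small $t$, with $c>0$.

We have $J_t=h_0(t)I+O(t^3)$ with a deterministic error bound. Equation (12) therefore gives
$$M_{ii}(t)=(GG^{\top})_{ii}\,h_0(t)\big(\bar D_{ii}-\phi(t)/2\big)+O(t^3).$$
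By (7), $\int\mu\,d\nu_{ii}=(GG^{\top})_{ii}\bar D_{ii}$. So, for small $t$ and some $c'>0$,
$$\int\mu\,\big(h_0(t)-h_\mu(t)\big)\,d\nu_{ii}\ge c't^2.$$
But $h_0-h_\mu=\mu\,h_0*h_\mu$, which is at most $\mu t^3/6$ by (5). Thus $\int\mu^2d\nu_{ii}\ge6c'/t$ for all small $t$. A finite-dimensional $\mathcal H$ would make $T$ rational in $z$, and hence $\nu$ finitely supported.

**Part (ii).** Put $Q(\tau)=u(\tau/w)$. By homogeneity of $\mathcal N$, equation (11) becomes
$$Q''+\frac\gamma wQ'+\frac{ab}{w^2}Q+\mathcal N(Q)=\sqrt{2\gamma/w}\;\tilde W',$$
where $\tilde W$ is a Brownian motion. As $w\to\infty$, the density of the stationary law relative to the Gibbs law of $Q''+\mathcal N(Q)=0$ tends boundedly to $1$. By Gronwall's lemma, the autocovariance of $\mathcal N(Q)$ converges pointwise and boundedly to that of this conservative oscillator.

All nonzero orbits of the oscillator are positive multiples of one orbit $Q_*$. It consists of a half-wave $\cos\tau$, for $|\tau|\le\pi/2$, followed by a negative half-wave of frequency $\vartheta$ and amplitude $1/\vartheta$. Its period is $2\pi/\Omega$. At $\omega=k\Omega$, direct integration over one period gives
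$$\int Q_*(\tau)e^{-i\omega\tau}d\tau=\frac{2(\vartheta^2-1)\cos(\pi\omega/2)}{(1-\omega^2)(\vartheta^2-\omega^2)},$$
extended by continuity at $\omega=1$. Since $\Omega>\vartheta$, this is well defined for $k\ge1$. It vanishes only if $k\Omega\in\{3,5,\dots\}$.

Under the Gibbs law, the phase on each orbit is uniform, and $\mathcal N(Q)=-Q''$. The limiting autocovariance is therefore $\sum_{k\ge1}c_k\cos(k\Omega\tau)$, where the $c_k\ge0$ are summable and $c_k>0$ for every $k$ in the statement.

Define $f_w(\lambda)=T(w\lambda)/(\lambda+b/w)$. By (16), for $\operatorname{Re}\lambda>0$,
$$f_w(\lambda)\longrightarrow f_\infty(\lambda)=\frac1\lambda\Big(\lim_{w\to\infty}\bar D-\sum_{k\ge1}\frac{c_kk^2\Omega^2}{\lambda^2+k^2\Omega^2}\Big).$$
The limit has a simple pole at $ik\Omega$ with residue $c_k/2$.

To pass to the imaginary axis we use Theorem 1, in the form
$$\frac{T(\lambda)}{\lambda+b}=\int\frac{d\nu(\mu)}{\lambda+b+\mu/(\lambda+a)}.$$
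It shows that $f_w$ is bounded and continuous on $\operatorname{Re}\lambda\ge0$, has positive real part there, and satisfies $0<f_w(1)\le1$.

*Troughs.* We have $\operatorname{Re}f_w^{1/2}\ge|f_w|^{1/2}/\sqrt2$. Poisson's formula at $\lambda=1$ gives
$$\int_{\mathbb R}\frac{|f_w(i\omega)|^{1/2}}{\pi(1+\omega^2)}\,d\omega\le\sqrt2.$$
The minimum of $|T(iw\omega)|$ over any fixed interval is therefore bounded as $w\to\infty$.

*Peaks.* Fix $\epsilon>0$ and let $x>0$. Split Poisson's formula for $\operatorname{Re}f_w(x+ik\Omega)$ at $|\omega-k\Omega|=\epsilon$. Outside this window, the Poisson kernel is at most $C_\epsilon x$ times the kernel at $\lambda=1$. Hence
$$\operatorname{Re}f_w(x+ik\Omega)\le\max_{|\omega-k\Omega|\le\epsilon}|f_w(i\omega)|+C_\epsilon x.$$
Let $w\to\infty$, and then $x\to0$. Because of the pole of $f_\infty$, the maximum tends to infinity. On the adjacent intervals of length $\epsilon$ the minima stay bounded. So, for large $w$, $|T(iw\omega)|$ has a local maximum of diverging height within $2\epsilon$ of $k\Omega$. Since $\epsilon$ is arbitrarily small, the claim follows. ∎

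### 5.7 Proof of Theorem 4

**Part (i).** Write $x=V_B$, $y=V_A$ and $\theta=\theta_A$. Let $x^0=(\partial_t+a)^{-1}(F_0+\Xi)$, a stationary Gaussian process. In a stationary state,
$$x=x^0-w^-(\partial_t+a)^{-1}(y-\theta)_+\le x^0,\qquad y=w^+(\partial_t+b)^{-1}x_+.$$
All moments are therefore finite. The same bounds give the existence of a stationary state, by the Krylov–Bogolyubov argument.

The level sets of $x$ have zero length in time, by the occupation formula applied to $x$ (white background) or to $\dot x$ (coloured background). Almost everywhere on $\{y=\theta\}$ we have $x=b\theta/w^+$, so this set also has zero length. We can thus linearise as in Section 5.1, which gives
$$R(t)=w^+\int_0^te^{-b(t-t')-at'}\,c(t-t')\,dt'+O(t^3),\qquad c(t)=\mathbb P(y_t>\theta,\ x_0>0).$$
By stationarity of $y$,
$$c(t)-c(0)=\mathbb P(x_0\le0,\ y_t\le\theta<y_0)-\mathbb P(x_0\le0,\ y_0\le\theta<y_t).\tag{22}$$

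An upward crossing of $\theta$ requires $x>b\theta/w^+$ at some time in $[0,t]$. By the fourth moment of the increments of $x$, the second probability in (22) is $O(t^2)$.

The first probability tends to $0$. We show that it is at least $c_1t$ for small $t$, with $c_1>0$. First, $\mathbb P(y_0>\theta)>0$, since otherwise $x=x^0$ and $y$ would have unbounded support. Next, given the past, $x^0$ has positive probability of following any smooth path with the right initial data. In particular it can become negative before $y$, which decays at rate at most $b$, has fallen to $\theta$. It can then stay negative for any prescribed time. So, for some finite $t_*$, the event
$$\{x\le0\text{ on }[0,t_*+1],\quad y_0>\theta\ge y_{t_*}\}$$
has positive probability. For $t\le1$, this event is contained in the union of $\lceil t_*/t\rceil$ time translates of the first event in (22). This proves the lower bound.

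It follows that $R'(0)=w^+c(0)$ and that $R(t)>R'(0)h_0(t)$ for small $t>0$. But if $R=\int h_\mu\,d\nu'$ with $\nu'$ finite and positive, then $R'(0)$ is the mass of $\nu'$, and (5) gives $R\le R'(0)h_0$. This is a contradiction.

**Part (ii).** Take $\Gamma=(1,1)^{\top}$ and standard rectifiers with threshold $0$. Choose a smooth $3$-periodic $V_B$ with finitely many zeros per period, such that $V_{B_2}>0$ exactly on $(0,1)$ and $V_{B_1}>0$ exactly on $(1,2)$. Let $V_A$ be the periodic solution of the second line of (1), and define $F$ by the first line. A uniformly random phase makes these processes stationary.

The derivation of (12) still applies. It gives $M_{21}(t)=0$ for $0<t<1$, whereas $M_{12}(t)\sim w^2t^2/3$ as $t\to0$. ∎
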